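# Variance-Reduced Estimation Is Optimal Among All Protocols: The Communication Complexity of Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced estimators underlie the best known methods for distributed nonconvex optimization. A client that owns its loss function, however, can do much more than report gradients, and existing optimality results restrict either the algorithm or the form of its messages. We remove these restrictions. Suppose that $m\ge2$ clients hold losses on $\mathbb R^d$, that their average has initial gap $\Delta$, and that their centered gradients are $\sigma$-bounded and $\ell$-Lipschitz. We prove that finding an $\varepsilon$-stationary point takes
$$\Theta\Big(d\cdot\frac{\Delta\ell}{\varepsilon^2}\min\Big\{\sqrt m,\frac\sigma\varepsilon\Big\}\Big)$$
bits for small $\varepsilon$, whenever $d\ge\varepsilon^{-\theta}$ for some fixed $\theta>0$. The lower bound allows arbitrary encodings, unlimited interaction and unlimited local computation. A quantized recursive estimator matches it with no logarithmic loss. The same argument shows that sequentially interactive $\alpha$-locally private optimization needs $\Theta(d\alpha^{-2}\varepsilon^{-3})$ users. The proof builds a smooth objective that forces many distributed sums to be computed in one shared workspace, and prices these sums with the sharp Hausdorff–Young inequality.

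## 1 Introduction

A first-order method for a population objective must keep an accurate gradient estimate while its iterate moves. Recursive estimators such as SPIDER, STORM and PAGE [2–4] do this by correcting an old estimate with a few gradient differences. Luo et al. [1] analyze these estimators within one recursion and obtain $\tilde O(\varepsilon^{-3})$ oracle complexity with high probability. They suggest that this viewpoint may also sharpen communication guarantees in federated optimization. There, client $i$ owns a loss $f_i$, and the task is to

$$\text{find } w\in\mathbb R^d \text{ with } \|\nabla f(w)\|\le\varepsilon,\qquad f=\frac1m\sum_{i=1}^m f_i. \tag{$\dagger$}$$

Transmitting the gradients used by a variance-reduced method costs roughly $d$ times its oracle complexity. Compression, error feedback and local training all aim to lower this product. Oracle lower bounds do not say whether they can succeed, because a client may inspect its entire loss and send any summary of it.

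To our knowledge, no lower bound for unrestricted protocols has contained the product of the dimension and the iteration count. One obstacle is that a solution has a description of only about $d$ bits, so the product cannot come from the size of the answer. We prove that it is nevertheless necessary. Appendix F discusses related work.

**Contributions.**

- **A recursive hard instance.** We construct smooth losses whose stationary points certify that many $d$-dimensional sums have been computed, although the whole problem has dimension $d$; see Lemma 3.1.
- **A unified information lower bound.** One theorem covers all interactive protocols, including those whose bits are forced to be noisy; see Main Theorem 4.1.
- **Distributed optimization.** We determine the bit complexity of $(\dagger)$ up to constants for every number of clients. The exponents remain optimal in polylogarithmic dimension; see Corollary 5.2.
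- **Locally private optimization.** We determine the number of users needed when each message may depend on the user's whole loss; see Theorem 5.4.

## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

**Assumption 2.1 (Similar Losses).** Each $f_i$ is continuously differentiable, $f(0)-\inf f\le\Delta$, and each $\nabla f_i-\nabla f$ is bounded by $\sigma$ and is $\ell$-Lipschitz.

This is the bounded form of the noise and centered-difference assumptions in [1]. Our lower bounds hold under a stronger condition, which implies Assumption 2.1.

**Assumption 2.2 (Lipschitz and Smooth Losses).** We have $f(0)-\inf f\le\Delta$, and each $\nabla f_i$ is bounded by $\sigma/2$ and is $(\ell/2)$-Lipschitz.

**Definition 2.3 (Protocol).** A $B$-bit protocol writes $B$ bits on a board that every client sees. The earlier bits and the public coins determine who writes next. That client writes $1$ with a probability that is an arbitrary measurable function of its loss, the earlier bits and the public coins. Finally, client 1 outputs a point $\hat w$, which may also depend on $f_1$. The protocol has *bias* $\beta\in(0,1]$ if all these probabilities lie in $[\frac{1-\beta}2,\frac{1+\beta}2]$. It *succeeds* if $\|\nabla f(\hat w)\|\le\varepsilon$.

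Every protocol has bias $1$, and in that case private coins can be made public. A server without data can be simulated from the board. Our lower bounds therefore apply to the uplink alone, even when the downlink is free.

Throughout, $m\ge2$ and $\varepsilon\le\sigma$. We write
$$k=\min\Big\{m,\frac{\sigma^2}{\varepsilon^2}\Big\},\qquad \mathsf T=\frac{\Delta\ell}{\sqrt k\,\varepsilon^2},\qquad \mathsf Q=k(1+\mathsf T),\qquad \mathsf R_\beta=\min\Big\{\frac{\sigma^2}{\varepsilon^2},\frac d{\log(2dk/\beta)}\Big\}.$$
For a SPIDER-type estimator, $k$ is the size of a reset batch, $\mathsf T$ is the number of epochs, and $\mathsf Q$ is the oracle complexity, each up to constants.

## 3 A Recursive Hard Instance

Computing a sum of $K$ private vectors accurately costs about $Kd$ bits. We want to force many such computations, but a point of $\mathbb R^d$ cannot store all their results. We therefore let the computations take turns in one workspace. Each result is an address in a random table, and the entry at that address is a short *key*. Once the key is stored, the workspace is released. A key is recognized as correct because it is the only common element of two long lists.

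### 3.1 Ingredients

Fix positive integers $K,R,d_1$ and $n\ge N\ge2$. Set $\gamma=10^{-9}$ and $d_0=\lceil4096\log n\rceil$. We use the following public objects.

- A smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$. The map $\operatorname{cl}(x)=\chi(\|x\|^2)x$ is bounded, and is the identity for $\|x\|\le\frac13$.
- The Huber function $\omega(x)$, equal to $\|x\|^2/2$ for $\|x\|\le1$ and to $\|x\|-\frac12$ otherwise.
- Unit vectors $\phi_1,\dots,\phi_n\in\mathbb R^{d_0}$ with pairwise inner products at most $\frac1{32}$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.
- A finite subset $\mathcal C$ of the unit ball of $\mathbb R^{d_1}$ with pairwise distances above $5\gamma$, chosen in Appendix C.

For $v\in[n]$, let
$$p_v(x)=4\langle\phi_v,x\rangle-3\|x\|.$$
This function is concave, $7$-Lipschitz and at most $\|x\|$. The cones $\{p_v>0\}$ are pairwise disjoint, because $\|\phi_v+\phi_{v'}\|\le\frac32$ for $v\ne v'$.

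### 3.2 The Recursion

An instance of height $J$ consists of an *answer* $u$ and potentials $P_0,\dots,P_K$ on $\mathbb R^{d_1}\times(\mathbb R^{d_0})^{JR}$. The potential $P_0$ belongs to a *table owner*, and $P_1,\dots,P_K$ belong to $K$ *holders*. The objective is
$$F=\Omega-P,\qquad P=P_0+\frac1K\sum_{j=1}^KP_j,$$
where $\Omega$ is the sum of $\omega$ over the $1+JR$ blocks. Each possible answer $u$ has a public closed convex region $\mathcal R_u$. The absolute constants $\eta\le1$ and $C_1,C_0\ge4$ below are chosen in Appendix A, in that order. Put $V_J=(C_0R)^J$.

**Height zero.** Holder $j$ has a vector $\xi_j\in[-\frac12,\frac12]^{d_1}$. We require that
$$s=(Kd_1)^{-1/2}\sum_j\xi_j$$
lie within $\gamma$ of some $u\in\mathcal C$, and this $u$ is the answer. Set $\delta_0=\eta\gamma$ and
$$P_0=0,\qquad P_j(y)=\eta\sqrt{K/d_1}\,\langle\xi_j,\operatorname{cl}(y)\rangle,\qquad \mathcal R_u=\{y:\|y-\eta u\|\le2\delta_0\}.$$

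**Height $J\ge1$.** Take $R$ instances of height $J-1$ in a common variable $y$, with potentials $P_j^{(t)}$ and answers $u_t$ for $t\in[R]$. For each $t$:

- the table owner has a table $h_t$ from possible answers to $[N]$, and a list $b_t:[N]\to[n]$;
- all holders share a list $a_t:[N]\to[n]$;
- the *key* is $v_t=b_t(h_t(u_t))$.

The new answer is $(v_1,\dots,v_R)$. Add variables $x=(x_1,\dots,x_R)\in(\mathbb R^{d_0})^R$, and set
$$S=C_1V_{J-1},\qquad \mu=\delta_{J-1}/C_1,\qquad \delta_J=\mu/300.$$
Define ramps, gates and lookups by
$$U_v(x_t)=\tfrac34\zeta\big(p_v(x_t)-\delta_J\big),\qquad \zeta(z)=\int_{-\infty}^z\big(\min\{\tau,1,S+1-\tau\}\big)_+\,d\tau,$$
$$\Theta_t(x)=\chi\big(\Gamma_t(x/S)\big),\qquad \Gamma_t(x)=\|x_t\|^2+\sum_{t'<t}(1-\|x_{t'}\|^2)_+^2,$$
$$H_t(y)=\sum_u\chi\big(\operatorname{dist}(y,\mathcal R_u)^2/\delta_0^2\big)\,\phi_{b_t(h_t(u))}.$$
The last sum is over the possible answers at height $J-1$. The new potentials are
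$$P_j=\sum_t\sum_{v\in a_t}U_v(x_t)+\sum_t\Theta_t(x)P_j^{(t)}(y)\qquad(j\ge1),$$
$$P_0=\sum_t\sum_{v\in b_t}U_v(x_t)+\sum_t\Theta_t(x)\Big[P_0^{(t)}(y)+\mu\langle H_t(y),\operatorname{cl}(x_t)\rangle\Big],$$
where a sum over a list counts each distinct value once. The new regions are
$$\mathcal R_{(v_1,\dots,v_R)}=\{(y,x):p_{v_t}(x_t)\ge\tfrac12\text{ for all }t\}.$$

The gates assign the workspace $y$ to the first unfinished subproblem. Once it is solved, $H_t$ pushes $x_t$ toward $\phi_{v_t}$. Two coinciding ramps then carry $x_t$ outward against $\omega$, whereas a single ramp is too weak to do so.

An instance is thus an $R$-ary tree with $R^J$ leaves and a key at every non-root node. Call it *valid* if, at each such node, the key is the unique value common to the two lists.

Call a function $\lambda$*-tame* at height $J$ if its absolute value is at most $\lambda V_J$, and its gradient is bounded by $C_0^{J+1}(\lambda+\sqrt R)$ and is $C_0^{J+1}\lambda$-Lipschitz.

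**Lemma 3.1 (Geometry).** In every instance of height $J$, each $P_j$ is $\sqrt K$-tame and $P$ is $1$-tame. If the instance is valid and has answer $u$, then
$$\|\nabla F(w)\|\le\delta_J\quad\Longrightarrow\quad w\in\mathcal R_u.$$

## 4 Unified Information Lower Bound

> **Main Theorem 4.1.** There is an absolute constant $c>0$, and for each integer $J\ge1$ a constant $c_J>0$, with the following property. Let $\varepsilon\le c\min\{\sigma,\sqrt{\Delta\ell}\}$. Suppose that a $B$-bit protocol of bias $\beta$ succeeds with probability at least $\frac12$ on every input satisfying Assumption 2.2. Then
> $$\beta^2B\ge c_J\,dk\big(1+\min\{\mathsf T,\mathsf R_\beta^J\}\big).$$
> In particular, $\beta^2B\ge c_J\,d\,\mathsf Q$ whenever $\mathsf T\le\mathsf R_\beta^J$.

The last condition asks only that the number of epochs be polynomial in $\mathsf R_\beta$. The next statement makes the dependence on $J$ explicit.

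**Proposition 4.2.** There is an absolute constant $c\in(0,1)$ such that the following holds. If positive integers $J,R$ satisfy
$$R\le\frac{c\,d}{J^2\log(2dk/\beta)},\qquad R\le c^J\frac{\sigma^2}{\varepsilon^2},\qquad R^J\le c^J\mathsf T,$$
then every protocol as in Main Theorem 4.1 has $\beta^2B\ge c^JdkR^J/8$.

The proof rests on two lemmas. The first says that a protocol cannot find the last key along a path of the tree without narrowing the answer at the leaf to a short list.

**Lemma 4.3 (Lookup).** Let $\Lambda\ge\max\{512,J\}$ be an integer, and let $N=\Lambda^{12}$ and $n=\Lambda^{26}$. Bob holds independent uniform tables
$$h_1:\mathcal C\to[N],\qquad h_2,\dots,h_J:[n]\to[N],\qquad b_1,\dots,b_J:[N]\to[n].$$
For $u\in\mathcal C$, define $\mathbf v(u)=(v_1,\dots,v_J)$ by $v_0=u$ and $v_i=b_i(h_i(v_{i-1}))$.

Alice holds a random variable $Z$, independent of the tables, which determines an address $u\in\mathcal C$. She also holds lists $a_1,\dots,a_J$. Each $a_i$ is an independent uniform list in which an independent uniform position has been overwritten with $v_i$.

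Consider a deterministic $\Lambda$-bit protocol whose transcript $\Pi$ determines a guess $\hat v$. There are sets $\mathcal L(\pi)\subseteq\mathcal C$ of size at most $n$, depending only on the speaking order and Bob's strategy, such that
$$\mathbb P\big(\hat v=v_J,\ u\notin\mathcal L(\Pi)\big)\le3\Lambda^{-2}.$$

The second lemma says that narrowing down a sum is expensive. Its bound is exponentially small, which lets us condition on rare events and guess all the keys.

**Lemma 4.4 (Distributed Sums).** Let $K$ holders have independent uniform inputs $\xi_j\in[-\frac12,\frac12]^D$. Consider a $B$-bit protocol without public coins, in which each bit is either a fixed function of the earlier bits or is written by a holder with bias $\beta$. If measurable sets $\mathcal A_\pi\subseteq\mathbb R^D$ have volume at most $\nu K^{D/2}$, where $\nu\le1$, then
$$\mathbb P\Big(\sum_j\xi_j\in\mathcal A_\Pi\Big)\le\sqrt\nu\,\exp\Big(\frac D2+\frac{\beta^2B}K\Big).$$

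## 5 Optimization Guarantees

### 5.1 Application 1: Distributed Optimization

The matching protocol uses the periodic-reset differential estimator (Family 2, Case 3 of [1]). Client 1 acts as leader and uses $\psi=f_1$ as a reference loss. Put $D_i=\nabla f_i-\nabla\psi$, $\bar D=\nabla f-\nabla\psi$, $E=\lceil\sqrt k\rceil$ and $r=\varepsilon/(400\ell)$. The leader keeps a private iterate $z_t$, publishes a nearby point $w_t$, and computes

$$g_t=\begin{cases}\text{a reset estimate of }\bar D(w_t),&E\mid t,\\ g_{t-1}+\text{the mean of $E$ decoded differences }D_i(w_t)-D_i(w_{t-1}),&\text{otherwise,}\end{cases}\tag{1}$$

$$z_{t+1}\in\arg\min_{\|z-z_t\|\le r}\Big\{\psi(z)+\langle g_t,z\rangle+\frac\varepsilon2\|z-z_t\|\Big\}.\tag{2}$$

Appendix D specifies the encoding.

**Theorem 5.1 (Upper Bound).** Under Assumption 2.1, in every dimension, this protocol succeeds with probability at least $\frac23$ and writes at most
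$$Cd\Big(\mathsf Q+k\log\frac\sigma{\varepsilon\sqrt k}\Big)$$
bits. This is $O(d\,\mathsf Q)$ if $m\ge\sigma^2/\varepsilon^2$ or $\varepsilon\le\Delta\ell/\sigma$.

**Corollary 5.2 (Communication Complexity).** Fix $\Delta,\sigma,\ell,\theta>0$. Let $B^\star$ be the least number of bits that achieves success probability $\frac23$ under Assumption 2.1, or under Assumption 2.2. For all sufficiently small $\varepsilon$, all $m\ge2$ and all $d\ge\varepsilon^{-\theta}$,
$$B^\star=\Theta\Big(d\,\frac{\Delta\ell}{\varepsilon^2}\min\Big\{\sqrt m,\frac\sigma\varepsilon\Big\}\Big),$$
with constants depending only on $\theta$. For $d\ge\log^4(1/\varepsilon)$, the same formula holds up to a factor $\varepsilon^{o(1)}$.

Thus two clients need $\Theta(d\varepsilon^{-2})$ bits, and a large population needs $\Theta(d\varepsilon^{-3})$ bits.

**Remark 5.3.** The hard average $f$ in Proposition 4.2 has an $(\ell/\sqrt k)$-Lipschitz gradient. Suppose that the losses are $\sigma$-Lipschitz and only their average is required to be $L$-smooth. Taking $\ell=L\sqrt k$ gives the lower bound $\Omega(d\,\Delta L\sigma^2\varepsilon^{-4})$ for small $\varepsilon$, $m\ge\sigma^2/\varepsilon^2$ and $d\ge\varepsilon^{-\theta}$. This is $d$ times the leading rate of Family 1 in [1].

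### 5.2 Application 2: Locally Private Optimization

Users now arrive one at a time. Their losses are drawn independently from a distribution satisfying Assumption 2.2, with $f$ the mean loss. Each user releases one message through a randomizer $M$, which may be chosen using the earlier messages. The procedure is $\alpha$*-locally private* if
$$M(\cdot\mid\varphi)\le e^\alpha M(\cdot\mid\varphi')$$
for all admissible losses $\varphi,\varphi'$. A server computes $\hat w$ from the messages. In this setting we take $k=\sigma^2/\varepsilon^2$.

**Theorem 5.4.** Let $\alpha\in(0,1]$, $\varepsilon\le c\min\{\sigma,\sqrt{\Delta\ell}\}$ and $\mathsf T\le\mathsf R_\alpha^J$. The least number of users that achieves success probability $\frac23$ is
$$\Theta\Big(\frac d{\alpha^2}\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\Delta\ell\sigma}{\varepsilon^3}\Big)\Big),$$
with constants depending only on $J$.

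## 6 Conclusion

In polynomially large dimension, the communication needed for nonconvex stationarity is, up to constants, the dimension times the oracle complexity of variance reduction. No encoding or local computation lowers this product in the worst case. Under local privacy the same product, divided by $\alpha^2$, is the number of users required.

# Appendices

- Appendix A proves the geometric lemma of Section 3.
- Appendix B proves the two information lemmas of Section 4.
- Appendix C combines them into the lower bound.
- Appendices D and E treat the two applications.
- Appendix F reviews related work.

## A Proofs for the Hard Instance

### A.1 A Single Key Block

Consider a block at height $J\ge1$ whose lists $a,b$ have exactly the value $v$ in common. Put
$$W=\omega-\sum_{v'\in a}U_{v'}-\sum_{v'\in b}U_{v'},\qquad \delta=\delta_J\le\tfrac1{300}.$$

**Lemma A.1.**

1. If $\|x\|\le1$ and $z\ge0$, then $\|\nabla W(x)-z\phi_v\|\ge(\|x\|+z)/80-2\delta$.
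2. If $\|x\|\ge1$ and $\|\nabla W(x)\|<\frac18$, then $\|x\|>S$ and $p_v(x)>\frac12$.

*Proof.* Since $\nabla W(0)=0$, we may assume $x\ne0$. Write $r=\|x\|$, $\bar r=\min\{r,1\}$ and $\hat x=x/r$. Then $\nabla\omega(x)=\bar r\hat x$ and
$$\nabla U_{v'}(x)=\tfrac34q\,(4\phi_{v'}-3\hat x),\qquad q=\zeta'(p_{v'}(x)-\delta),\qquad 0\le q\le\min\{p_{v'}(x)_+,1\}.\tag{3}$$
At most one $v'$ has $q\neq0$, because the cones are disjoint.

*Case (a): $r\le S$, and $p_{v'}(x)\le0$ for all $v'\ne v$.* Here $q=\min\{(p_v(x)-\delta)_+,1\}$ and
$$\nabla W(x)-z\phi_v=\alpha_1\hat x-\alpha_2\phi_v,\qquad \alpha_1=\bar r+\tfrac92q,\qquad \alpha_2=6q+z.$$
If $\langle\hat x,\phi_v\rangle\ge\frac{23}{24}$, then $q\ge\frac56\bar r-\delta$, and the norm is at least
$$\alpha_2-\alpha_1\ge\bar r/4+z-\tfrac32\delta.$$
Otherwise its square is at least $(\alpha_1^2+\alpha_2^2)/24\ge(\bar r+z)^2/48$. In both situations,
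$$\|\nabla W(x)-z\phi_v\|\ge(\bar r+z)/7-2\delta.\tag{4}$$

*Case (b): $r\le1$, and $p_{v'}(x)>0$ for some $v'\ne v$.* Put $\kappa=\langle\hat x,\phi_{v'}\rangle>\frac34$. At most one list contains $v'$, so
$$\nabla W(x)=x-\tfrac34q(4\phi_{v'}-3\hat x)\quad\text{for some }0\le q\le(4\kapp-3)r.$$
We have $\|4\phi_{v'}-3\hat x\|^2\le7$ and $(4\kappa-3)(4-3\kappa)=\kappa-12(1-\kappa)^2\le\kappa$. Hence
$$\|\nabla W(x)\|\le3r,\qquad \langle\nabla W(x),\phi_{v'}\rangle\ge\kappa r/4\ge3r/16.$$
If $z\ge4r$, the norm in claim 1 is at least $z-3r\ge(r+z)/5$. If $z<4r$, taking the inner product with $\phi_{v'}$ shows that it is at least $3r/16-z/32\ge(r+z)/80$. Together with (4), this proves claim 1.

For claim 2, let $r\ge1$. If $p_v(x)\le\frac12$, then (3) shows that the ramps contribute at most $\frac34$ to the radial derivative. Thus $\langle\nabla W(x),\hat x\rangle\ge\frac14$. If $p_v(x)>\frac12$ and $r\le S$, then (4) with $z=0$ gives $\|\nabla W(x)\|\ge\frac17-2\delta>\frac18$. ∎

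### A.2 Proof of Lemma 3.1

Distinct regions of the same height are at least $\delta_0$ apart. At height zero this follows from the separation of $\mathcal C$. At greater heights the distance is at least $\frac1{14}$, because the cones are disjoint and each $p_v$ is $7$-Lipschitz.

**Height zero.** We have $P(y)=\eta\langle s,\operatorname{cl}(y)\rangle$ with $\|s\|\le2$, and $\|\sqrt{K/d_1}\,\xi_j\|\le\sqrt K/2$. Tameness follows for large $C_0$.

If $\|\nabla F(y)\|\le\delta_0$, then $\|\nabla\omega(y)\|\le C\eta$. Choose $\eta$ so that this forces $\|y\|<\frac13$. Then $\nabla F(y)=y-\eta s$, and therefore $\|y-\eta u\|\le2\delta_0$.

**Tameness at height $J$.** We use the following fact. If at most one of several $L$-Lipschitz maps is nonzero at each point, then their sum is $2L$-Lipschitz. The constants $C$ below do not depend on $C_0$ or $C_1$.

*Ramps.* We have $0\le U_v\le\frac34S$. In (3), the factor $q$ is $7$-Lipschitz and at most $\min\{\|x\|,1\}$. Since $\|\hat x-\hat x'\|\le2\|x-x'\|/\|x\|$, the map $\nabla U_v$ is $C$-bounded and $C$-Lipschitz. The ramp part of any $P_j$, or of $P$, is therefore at most $\frac32RS$. Its gradient is $C\sqrt R$-bounded and $C$-Lipschitz.

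*Gates.* The map $\nabla\Gamma_t$ is $12$-Lipschitz, and $\|\nabla\Gamma_t\|\le4\sqrt{\Gamma_t}$. Hence $\nabla\Theta_t$ is $(C/S)$-bounded and $(C/S^2)$-Lipschitz. If $\Gamma_t<\frac14$, then $\Gamma_{t'}>\frac9{16}$ for every $t'>t$. So at each point at most one gate has a nonzero value or gradient.

*Lookups.* The squared distance to a closed convex set has a $2$-Lipschitz gradient whose norm is twice the distance. The summands of $H_t$ are nonzero on disjoint sets. Thus $\|H_t\|\le1$, its derivative is $C$-bounded and $C$-Lipschitz, and $H_t=\phi_{v_t}$ on $\mathcal R_{u_t}$.

Now let $G$ be $\lambda$-tame at height $J-1$, with $\lambda\ge1$. Taylor's inequality over a unit step gives $\|\nabla G\|\le2\lambda V_{J-1}+C_0^J\lambda$. Since $S\ge V_{J-1}\ge1$, the product rule shows that the gradient of $\Theta_t(x)G(y)$ is bounded by $C\lambda+C_0^J(\lambda+\sqrt R)$ and is $CC_0^J\lambda$-Lipschitz.

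Adding the three parts gives a function bounded by $\frac32RS+\lambda V_{J-1}+1$, with the required derivative bounds. It is $\lambda$-tame at height $J$ once $C_0$ is large compared with $C$ and $C_1$. Apply this with $\lambda=\sqrt K$ to each $P_j$, and with $\lambda=1$ to $P$.

**Stationary points at height $J$.** Let $W_t$ be the function of Lemma A.1 for block $t$. Then
$$F=\Omega(y)+\sum_tW_t(x_t)-\sum_t\Theta_t(x)\big[P^{(t)}(y)+\mu\langle H_t(y),\operatorname{cl}(x_t)\rangle\big].$$
The $x$-gradient of the last sum has norm at most $CV_{J-1}/S+C\mu\le C/C_1$.

Suppose $\|\nabla F(y,x)\|\le\delta_J$. For large $C_1$, every block satisfies $\|\nabla W_t(x_t)\|<\frac18$. By Lemma A.1, each block either has $\|x_t\|<1$, or has $\|x_t\|>S$ and $p_{v_t}(x_t)>\frac12$. It remains to exclude the first alternative.

Let $t$ be the first index with $\|x_t\|<1$. Then $\Gamma_t(x/S)<S^{-2}<\frac18$. Near this point $\Theta_t=1$ and all other gates vanish. The $y$-gradient gives
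$$\|\nabla F^{(t)}(y)\|\le\delta_J+C\mu\le\delta_{J-1},$$
where $F^{(t)}$ is the objective of the $t$-th subproblem. By induction $y\in\mathcal R_{u_t}$, so $H_t(y)=\phi_{v_t}$.

The $x_t$-gradient gives $\|\nabla W_t(x_t)\|\le C\mu$. Lemma A.1 with $z=0$ then yields $\|x_t\|\le C\mu<\frac13$. Hence $\operatorname{cl}$ is the identity near $x_t$, and Lemma A.1 with $z=\mu$ gives
$$\|\nabla_{x_t}F\|=\|\nabla W_t(x_t)-\mu\phi_{v_t}\|\ge\mu/80-2\delta_J>\delta_J.$$
This is a contradiction. ∎

## B Proofs of the Information Lemmas

### B.1 Proof of Lemma 4.3

For a transcript prefix $\pi$, let $Y_\pi$ be the set of Bob's inputs consistent with the bits he writes in $\pi$. Put $\delta=\Lambda^{-3}$. Say that $\pi$ *exposes* an address $u$ if, when Bob's input is uniform on $Y_\pi$, the law of $\mathbf v(u)$ is more than $\delta$ from uniform on $[n]^J$ in total variation. The empty prefix exposes nothing, and a bit written by Alice does not change what is exposed.

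**Step 1: Few addresses are exposed.** Suppose that $Y_\pi$ has density at least $e^{-2\Lambda}$ and that $\pi$ exposes $M=5\Lambda^7$ distinct addresses $u_1,\dots,u_M$. There are sets $E_t\subseteq[n]^J$ for which
$$X_t=\mathbf 1\{\mathbf v(u_t)\in E_t\}-|E_t|/n^J$$
satisfies $\mathbb E[X_t\mid Y_\pi]>\delta$.

Under the unconditioned uniform law, evaluate the chains $\mathbf v(u_1),\mathbf v(u_2),\dots$ in order. Each chain starts at an unread entry and reads $2J$ entries. An unread entry is uniform, and points to a previously read entry with probability at most $M/N$. Given the earlier chains, $\mathbf v(u_t)$ is therefore within $2JM/N\le\delta/2$ of uniform. So $X_t$ has conditional mean at most $\delta/2$.

Jensen's inequality on $Y_\pi$ and Hoeffding's lemma now give
$$e^{-2\Lambda}e^{2M\delta^2}\le\mathbb E\exp\Big(2\delta\sum_tX_t\Big)\le e^{3M\delta^2/2}.$$
This implies $M\le4\Lambda^7$, a contradiction.

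For a complete transcript $\pi$ with $Y_\pi$ of density at least $e^{-2\Lambda}$, let $\mathcal L(\pi)$ contain every address exposed by a prefix of $\pi$. Prefixes have larger sets $Y$, so $|\mathcal L(\pi)|\le5\Lambda^8\le n$. For other transcripts let $\mathcal L(\pi)$ be empty. These occur with probability at most $2^\Lambda e^{-2\Lambda}\le e^{-\Lambda}$, since Bob's uniform input always lies in $Y_\Pi$.

**Step 2: Before exposure, the overwritten entries have little effect.** Let $\mathbb P_0$ be the experiment in which Alice's lists are not overwritten. Write $\Pi_t$ for the first $t$ bits. Let $\tau$ be the first time at which $\Pi_t$ exposes Alice's address, or $\Lambda$ if there is none.

Let $A_{\pi,z}$ be the set of tuples $a=(a_1,\dots,a_J)$ consistent with Alice's bits in $\pi$ when $Z=z$. For independent uniform positions $I_1,\dots,I_J$, write $a(\mathbf I)=(a_i(I_i))_i$. Overwriting these positions with $\mathbf v$ has the same effect as conditioning on $a(\mathbf I)=\mathbf v$. By Bayes' rule, given $Z=z$ and Bob's input, the likelihood ratio of a prefix $\pi$ between the two experiments is
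$$\rho_\pi(z,\mathbf v)=n^J\,\mathbb P_0\big(a(\mathbf I)=\mathbf v\mid a\in A_{\pi,z}\big),\qquad \mathbf v=\mathbf v(u).$$
The stopping rule depends only on $Z$ and the prefix. So the total variation distance between the two laws of $(Z,\mathbf v,\Pi_\tau)$ equals $\mathbb E_0(1-\rho_{\Pi_\tau})_+$.

If $\Pi_\tau$ exposes $u$, its last bit is Bob's, and then $\rho_{\Pi_\tau}=\rho_{\Pi_{\tau-1}}$. The ratio for the empty prefix is $1$. Consequently,
$$\mathbb E_0(1-\rho_{\Pi_\tau})_+\le\sum_{t=1}^\Lambda\mathbb E_0\big[(1-\rho_{\Pi_t})_+\mathbf 1\{\Pi_t\text{ does not expose }u\}\big].\tag{5}$$

Under $\mathbb P_0$, given $(Z,\Pi_t)$, Bob's input is uniform on $Y_{\Pi_t}$ and $a$ is uniform on $A_{\Pi_t,Z}$. In each term of (5) we may therefore replace $\mathbf v$ by a uniform vector at a cost of $\delta$. The average of $(1-\rho_{\Pi_t})_+$ over a uniform vector is the total variation distance of the conditional law of $a(\mathbf I)$ from uniform.

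To bound that distance, write $I_i=I+o_i\pmod N$ with $I,o_1,\dots,o_J$ independent and uniform. For fixed offsets, the $N$ values of $I$ select disjoint sets of entries. Relative entropy with respect to a product measure is superadditive and convex. So the relative entropy of $a(\mathbf I)$ from uniform is at most $1/N$ times that of $a$. The expectation of the latter is the conditional mutual information between $a$ and $\Pi_t$ given $Z$, which is at most $\Lambda$. By Pinsker's and Jensen's inequalities, (5) is at most
$$\Lambda\big(\delta+\sqrt{\Lambda/N}\big)\le2\Lambda^{-2}.$$

**Step 3: Guessing without exposure.** Consider the event that $\hat v=v_J$ and no prefix exposes $u$. It is determined by $(Z,\mathbf v,\Pi_\tau)$, and its $\mathbb P_0$-probability is at most $1/n+\delta$. Combining the three steps,
$$\mathbb P\big(\hat v=v_J,\ u\notin\mathcal L(\Pi)\big)\le e^{-\Lambda}+2\Lambda^{-2}+1/n+\delta\le3\Lambda^{-2}.\qquad∎$$

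### B.2 Proof of Lemma 4.4

We use the Babenko–Beckner inequality [19]. Let $1<p\le2$ and $1/p+1/q=1$, and define the Fourier transform on $\mathbb R^D$ with kernel $e^{-2\pi i\langle\cdot,\cdot\rangle}$. Then
$$\|\hat\varphi\|_q\le\big(p^{1/p}q^{-1/q}\big)^{D/2}\|\varphi\|_p.$$
Take $p=1+1/K$ and $q=K+1$. The $(K+1)$-st power of the constant is
$$\Big(\frac{(1+1/K)^K}{K+1}\Big)^{D/2}\le(e/K)^{D/2}.$$

Let $Q$ be the law of the transcript when the holders write fair coins. Multiplying the probabilities of successive bits gives
$$\mathbb P(\Pi=\pi\mid\xi)=Q(\pi)\lambda_\pi(\xi),\qquad \lambda_\pi(\xi)=\prod_j\lambda_{\pi,j}(\xi_j).$$
Each factor is bounded and nonnegative, and we extend it by zero outside the cube.

A bit with probabilities $(1\pm z)/2$ multiplies the second moment of the likelihood ratio by $1+z^2\le1+\beta^2$. Hence $\mathbb E[\lambda_\Pi(\xi)\mid\xi]\le e^{\beta^2B}$. By concavity, for each $\xi$,
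$$\sum_\pi Q(\pi)\lambda_\pi(\xi)^p=\mathbb E\big[\lambda_\Pi(\xi)^{1/K}\mid\xi\big]\le e^{\beta^2B/K}.$$
The cubes have volume one. Integrating and applying Jensen's inequality gives
$$\sum_\pi Q(\pi)\|\lambda_\pi\|_p\le e^{\beta^2B/K}.\tag{6}$$

By Parseval's identity, Hölder's inequality and the Babenko–Beckner inequality,
$$\int_{\mathcal A_\pi}\lambda_{\pi,1}*\dots*\lambda_{\pi,K}\le\|\widehat{\mathbf 1_{\mathcal A_\pi}}\|_q\prod_j\|\hat\lambda_{\pi,j}\|_q\le(e/K)^{D/2}(\nu K^{D/2})^{1/p}\|\lambda_\pi\|_p.$$
Since $\frac12\le1/p\le1$, the right side is at most $e^{D/2}\sqrt\nu\,\|\lambda_\pi\|_p$. Multiply by $Q(\pi)$, sum over $\pi$, and apply (6). ∎

## C Proof of the Unified Lower Bound

We use that a ball of radius $z\sqrt D$ in $\mathbb R^D$ has volume at most $(z\sqrt{2\pi e})^D\le(5z)^D$.

For $K\le m/2$, we distribute potentials among the clients as follows. Each holder is represented by $\lfloor m/(2K)\rfloor$ clients, which together form a fraction $p\in[\frac14,\frac12]$ of all clients. A representative of holder $j$ receives $\Omega-P_j/p$. The remaining clients, including client 1, receive $\Omega-P_0/(1-p)$. Call these functions $F_1,\dots,F_m$. Their average is $F$. Any protocol for the clients is also a protocol for the holders and the table owner.

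### C.1 Proof of Proposition 4.2

**Step 1: Parameters.** Let
$$K=\big\lfloor\min\{m/2,\ c^J\sigma^2/\varepsilon^2\}\big\rfloor,$$
so that $K\ge1$ and $c^Jk/4\le K\le k$. It suffices to derive a contradiction from $\beta^2B\le KR^Jd/2$.

Let $\Lambda$ be the least power of two that is at least $512JKd^{J+1}/\beta^2$. Set $N=\Lambda^{12}$ and $n=\Lambda^{26}$. Since $R\le d$,
$$B+\log_2n\le\Lambda,\qquad JR^J\le\Lambda.$$
Also $d_0\le CJ\log(2dk/\beta)$, so $JRd_0\le d/2$ when $c$ is small. Put $d_1=d-JRd_0$ and $D=R^Jd_1$. Then
$$n^J\le2^{d_1},\qquad \beta^2B\le KD.\tag{7}$$

**Step 2: Scaling.** By Lemma 3.1, there is an absolute constant $C_2$ such that, with $A=C_2^J$:

- each $\nabla F_i$ is bounded by $A(\sqrt K+\sqrt R)$ and is $A\sqrt K$-Lipschitz;
- $\nabla F$ is $A$-Lipschitz and $F(0)-\inf F\le AR^J$;
- $\delta_J\ge1/A$.

Set $\rho=2A^2\varepsilon\sqrt k/\ell$ and $f_i(w)=A\varepsilon\rho\,F_i(w/\rho)$. Each $\nabla f_i$ is $(\ell/2)$-Lipschitz and bounded by $A^2\varepsilon(\sqrt K+\sqrt R)$. The initial gap is at most $2A^4R^J\Delta/\mathsf T$. For $c\le1/(16C_2^4)$, Assumption 2.2 holds. Moreover, $\nabla f$ is $(\ell/\sqrt k)$-Lipschitz. On a valid instance, every $\varepsilon$-stationary point of $f$ determines the answer at the root.

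**Step 3: The input distribution.** Take a maximal $\gamma$-separated subset of the unit ball of $\mathbb R^{d_1}$. It is a $\gamma$-net of that ball. By volume, at most $11^{d_1}$ of its points lie within $5\gamma$ of any one of them. Greedy coloring therefore splits it into at most $11^{d_1}$ classes, each with pairwise distances above $5\gamma$.

For independent uniform $\xi_j$ we have $\mathbb E\|s\|^2=\frac1{12}$, so $\mathbb P(\|s\|\le1)\ge\frac{11}{12}$. Some class, which we take as $\mathcal C$, then satisfies
$$\mathbb P\big(\operatorname{dist}(s,\mathcal C)\le\gamma\big)\ge12^{-d_1}.\tag{8}$$

At each leaf, independently draw $(\xi_1,\dots,\xi_K)$ conditioned on the event in (8). At each non-root node, draw $h,b,a$ independently and uniformly, and overwrite a uniform position of $a$ with the key. There are at most $JR^J$ such nodes. The instance is therefore invalid with probability at most $JR^JN^2/n\le1/\Lambda$.

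**Step 4: A successful protocol lists every leaf answer.** Fix a leaf $\iota$, and consider the $J$ non-root nodes on the path from $\iota$ to the root. Keys off this path depend only on data off the path. Condition on:

- the public coins and the table owner's coins;
- the table owner's data off the path, and all keys off the path;
- at each non-leaf node on the path, the entries of $h$ at tuples that disagree with the keys of its off-path children.

The remaining tables on the path are independent and uniform, and have the form in Lemma 4.3. Let Bob be the table owner and let Alice comprise all holders. Let $Z$ consist of all leaf vectors, the holders' coins and their lists off the path. Under the conditioning, $Z$ is independent of the remaining tables and of the initial lists and overwritten positions on the path.

Extend the protocol by having Bob write the top key of the path, decoded from $\hat w$, and pad it to $\Lambda$ bits. Lemma 4.3 gives a set $\mathcal L_\iota\subseteq\mathcal C$ of size at most $n$. This set is a function of the original transcript, the public coins, the table owner's data and coins, and the keys.

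Let $u_\iota$ be the answer at leaf $\iota$. A union bound over the leaves gives
$$\mathbb P(u_\iota\in\mathcal L_\iota\text{ for all }\iota)\ge\frac12-\frac1\Lambda-\frac{3R^J}{\Lambda^2}>0.49.\tag{9}$$

**Step 5: Listing every leaf answer is too expensive.** Fix the public coins, all data and coins of the table owner, and the holders' initial lists and overwritten positions. These are independent of the leaf vectors.

There are at most $n^{JR^J}\le2^D$ assignments of keys to nodes. For each assignment, consider the run in which those keys are used to overwrite the lists and to form the sets $\mathcal L_\iota$, regardless of the leaf vectors. The true run is always one of these runs. In each of them, the table owner's bits are fixed functions of earlier bits, and the input of holder $j$ is its own vector in $[-\frac12,\frac12]^D$.

The event in (9) places $\sum_j\xi_j$ in a set determined by the transcript. At each leaf, this set is a union of at most $n$ balls of radius $\gamma\sqrt{Kd_1}$. Its total volume is at most
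$$\big(n(5\gamma)^{d_1}K^{d_1/2}\big)^{R^J}\le(10\gamma)^DK^{D/2}.$$
By (8), removing the conditioning on the leaf vectors costs a factor of at most $12^D$. Lemma 4.4 and (7) now bound the probability in (9) by
$$2^D\,12^D\,(10\gamma)^{D/2}e^{3D/2}\le0.011^D.$$
This contradicts (9). ∎

### C.2 Proof of Main Theorem 4.1

We first show that $\beta^2B\ge cdk$. Let $K=\lfloor\min\{m/2,(\gamma\sigma/(6\varepsilon))^2\}\rfloor$, which is at least $1$ and is of order $k$. On $\mathbb R^d$, use
$$\Omega=\omega,\qquad P_0=0,\qquad P_j(w)=\sqrt{K/d}\,\langle\xi_j,w\rangle.$$
Draw the $\xi_j$ uniformly, conditioned on $\|s\|\le1$, where $s=(Kd)^{-1/2}\sum_j\xi_j$. Then $F=\omega-\langle s,\cdot\rangle\ge-\frac12$, and each $\nabla F_i$ is $1$-Lipschitz and bounded by $3\sqrt K$.

Put $\rho=2\varepsilon/(\gamma\ell)$ and $f_i(w)=(\varepsilon\rho/\gamma)F_i(w/\rho)$. Assumption 2.2 holds when $\varepsilon\le\gamma\sqrt{\Delta\ell}$. Success implies $\|s-\nabla\omega(\hat w/\rho)\|\le\gamma$, and client 1 holds no data. If $\beta^2B\le Kd$, then fixing the public coins and the table owner's coins and applying Lemma 4.4 bounds the success probability by
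$$\tfrac{12}{11}(5\gamma)^{d/2}e^{3d/2}<\tfrac12.$$
Hence $\beta^2B>Kd$.

Next let $X=\min\{\mathsf T,\mathsf R_\beta^J\}$. With $c$ from Proposition 4.2, put $\kappa_J=c^J/J^2$ and $R=\lfloor\kappa_JX^{1/J}\rfloor$. If $R\ge1$, the proposition applies and gives
$$\beta^2B\ge c^J(\kappa_J/2)^J\,dkX/8.$$
If $R=0$, then $X<\kappa_J^{-J}$. In both cases the theorem follows on combining with the first bound. ∎

## D Application 1: Distributed Optimization

### D.1 Coding with Side Information

**Lemma D.1.** Let $\varrho>0$ and $M\ge1$. Suppose a sender holds $x\in\mathbb R^d$ and a receiver holds $x'$ with $\|x-x'\|\le M\varrho$. Using public coins and $\lceil d\log_2(13M)\rceil$ bits, the receiver can obtain $\tilde x$ with $\mathbb E\tilde x=x$ and $\|\tilde x-x\|\le\varrho$.

*Proof.* Let $\tilde x$ be the nearest point of a uniformly shifted copy of $(2\varrho/\sqrt d)\mathbb Z^d$. The error is uniform on a centered cell, so it has mean zero and norm at most $\varrho$. By volume, at most $(5(2M+3)/2)^d\le(13M)^d$ lattice points lie within $2(M+1)\varrho$ of a given lattice point. Greedily color the lattice with at most $(13M)^d$ colors so that points within this distance have different colors. The sender writes the color of $\tilde x$. Only one point of that color lies within $(M+1)\varrho$ of $x'$. ∎

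### D.2 Proof of Theorem 5.1

Each $D_i$, and also $\bar D$, is $2\sigma$-bounded and $2\ell$-Lipschitz. Put $\varepsilon_0=\ell r=\varepsilon/400$. Run (1) and (2) from $z_0=w_0=0$ for $T=\lceil20\Delta/(\varepsilon r)\rceil$ steps. Every message uses Lemma D.1 with fresh coins.

**Iterates.** The leader encodes $z_{t+1}$ with side information $w_t$, $\varrho=r$ and $M=2$. The decoded point is $w_{t+1}$. Thus $\|w_t-z_t\|\le r$ and $\|w_{t+1}-w_t\|\le3r$.

**Differences.** Each of $E$ independent uniform clients encodes $\nabla f_i(w_t)-\nabla f_i(w_{t-1})$ with $\varrho=6\varepsilon_0$ and $M=1$. The leader uses its own gradient difference as side information and then subtracts it. Each result has norm at most $12\varepsilon_0$ and conditional mean $\bar D(w_t)-\bar D(w_{t-1})$.

**Resets when $k=\sigma^2/\varepsilon^2$.** Sample $\lceil16\sigma^2/\varepsilon_0^2\rceil$ clients independently. Each encodes $\nabla f_i(w_t)$ with $\varrho=2\sigma$ and $M=1$. The leader decodes against $\nabla\psi(w_t)$ and subtracts it. The average is unbiased for $\bar D(w_t)$, with variance at most $\varepsilon_0^2$.

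**Resets when $k=m<\sigma^2/\varepsilon^2$.** Every client encodes $\nabla f_i(w_t)$ with $\varrho=\sqrt m\,\varepsilon_0$. The average again has variance at most $\varepsilon_0^2$. At $t=0$ the side information is $\nabla\psi(0)$, and $M=2\sigma/\varrho$. At later resets it is $\nabla\psi(w_t)$ plus the previously decoded value of $D_i(w_{t-E})$. The discrepancy is then at most $\varrho+6E\varepsilon_0\le13\varrho$, so $M=13$ suffices.

**Cost.** There are $O(TE+k(1+T/E))=O(\mathsf Q)$ messages. Each has $O(d)$ bits, except in the first reset, which accounts for the logarithmic term. Since $1+\log z\le z$,
$$k+k\log\frac\sigma{\varepsilon\sqrt k}\le\frac{\sqrt k\,\sigma}\varepsilon\le k\mathsf T\qquad\text{when }\varepsilon\le\Delta\ell/\sigma.\tag{10}$$

**Accuracy.** Within an epoch the errors are martingale differences, so
$$\mathbb E\|g_t-\bar D(w_t)\|^2\le\varepsilon_0^2+E\cdot144\varepsilon_0^2/E\le(13\varepsilon_0)^2.$$
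Put $e_t=\|g_t-\bar D(w_t)\|+4\varepsilon_0$. Then $\mathbb Ee_t\le\varepsilon/20$. Throughout the ball in (2), we have $\|\nabla\psi(z)+g_t-\nabla f(z)\|\le e_t$. Comparing $z_{t+1}$ with $z_t$ in (2) gives
$$f(z_{t+1})-f(z_t)\le-\frac\varepsilon2\|z_{t+1}-z_t\|+re_t.$$
Sum over $t$ and take expectations. The expected fraction of steps of length exactly $r$ is at most $2\Delta/(\varepsilon rT)+\frac1{10}\le\frac15$.

After any shorter step, optimality in (2) gives $\|\nabla\psi(z_{t+1})+g_t\|\le\varepsilon/2$. Also $\mathbb P(e_t>\varepsilon/2)\le\frac1{10}$ by Markov's inequality. A uniformly chosen iterate among $z_1,\dots,z_T$ is therefore $\varepsilon$-stationary with probability at least $0.7$. ∎

### D.3 Proof of Corollary 5.2

The upper bound follows from Theorem 5.1 and (10).

If $d\ge\varepsilon^{-\theta}$ and $\varepsilon$ is small, then $\mathsf T\le\varepsilon^{-3}$ and $\mathsf R_1\ge\varepsilon^{-\min\{\theta,1\}/2}$. Apply Main Theorem 4.1 with $J=\lceil6/\min\{\theta,1\}\rceil$.

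If $d\ge\log^4(1/\varepsilon)$, apply Proposition 4.2 with
$$R=\big\lfloor\sqrt{\log(1/\varepsilon)}\big\rfloor,\qquad J=\big\lfloor\log\mathsf T/\log(R/c)\big\rfloor.$$
Since $\Delta\ell/(\sigma\varepsilon)\le\mathsf T\le\Delta\ell/\varepsilon^2$, we have $J\ge1$ and $J=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Thus $c^J=\varepsilon^{o(1)}$, and all three hypotheses hold for small $\varepsilon$. Finally, $R^J\ge c^{J+1}\mathsf T/R=\varepsilon^{o(1)}\mathsf T$. ∎

## E Application 2: Locally Private Optimization

*Proof of Theorem 5.4.*

**Upper bound.** For $\alpha\le1$, there is an unbiased $\alpha$-private randomizer on the ball of radius $\varrho$ in $\mathbb R^d$ whose output has norm at most $C\varrho\sqrt d/\alpha$ [28]. Let the server run (1) and (2) with $\psi=0$ and $w_t=z_t$. Obtain each gradient or gradient difference from a new user through this randomizer, and multiply all batch sizes by $\lceil Cd/\alpha^2\rceil$. The variance bounds of Appendix D.2 are preserved. Hence $O(d\,\mathsf Q/\alpha^2)$ users suffice.

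**Lower bound.** Suppose $\mathsf N$ users suffice. Give $m=\lceil\sigma^2/\varepsilon^2\rceil$ clients any losses satisfying Assumption 2.2. We simulate users drawn uniformly from these losses by rejection sampling, following [29].

Let $M$ be the next randomizer. The public coins choose a uniform client $i$ and a proposal $Y\sim M(\cdot\mid0)$, where $0$ is the zero loss. The client writes $1$ with probability
$$\frac{e^{-\alpha}}2\,\frac{dM(\cdot\mid f_i)}{dM(\cdot\mid0)}(Y)\in\Big[\frac{e^{-2\alpha}}2,\frac12\Big].$$
A proposal is accepted with probability $e^{-\alpha}/2\ge\frac16$, whichever client is chosen. An accepted proposal therefore has exactly the law of a new user's message.

By Markov's inequality, $600\mathsf N$ trials complete the simulation with probability at least $0.99$. This gives a protocol with $600\mathsf N$ bits, bias $\beta=\min\{1,2\alpha\}$ and success probability above $\frac12$. Since $\mathsf R_\beta\ge\mathsf R_\alpha$, Main Theorem 4.1 yields $2400\,\alpha^2\mathsf N\ge c_Jd\,\mathsf Q$. ∎

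## F Related Work

**Variance reduction with compression.** MARINA [5] and its permutation-compressor version [6] transmit $O(d(m+\sqrt m\,L\Delta/\varepsilon^2))$ real numbers for $L$-smooth losses in high dimension. Our lower bound shows that this order is necessary in the regime of Main Theorem 4.1, even when single bits are counted. Theorem 5.1 combines known ideas: the SPIDER recursion [2], a local model corrected by a linear term [26], and lattice coding with side information [27]. Its role is to remove the remaining logarithmic factors. The main new result is the lower bound.

**Lower bounds for restricted algorithms.** The multi-round bounds in [7–9] assume linear-span or zero-respecting updates, and [9] also chooses the compressor adversarially. Oracle lower bounds for stationarity [15, 16], including recent versions with sample reuse [17] and in fixed dimension [18], limit access to local derivatives. We use the chain idea of [15]. Our gates play the role of the smooth progress indicator in [16].

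**Information-theoretic lower bounds.** The bounds for unrestricted protocols in [10, 11] concern convex objectives and grow logarithmically with the accuracy. Bounds for distributed estimation [12], local privacy [28] and information-constrained gradient oracles [13, 14] charge for learning one $d$-dimensional parameter. Our construction charges for many such parameters within a single $d$-dimensional problem.

**Communication complexity of search.** Related geometric embeddings appear in lower bounds for local search [24] and for fixed points and equilibria [25]. Short keys that certify an expensive computation are in the spirit of cheat sheets [21]. Lemma 4.3 draws on hidden intersections under product distributions [23] and on the density arguments used in lifting theorems [22]. The analytic step in Lemma 4.4 follows the method of Bobkov and Chistyakov [20] for bounding the density of a sum.

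**Future directions.** Our results do not determine the bit complexity in fixed dimension, the optimal dependence on the failure probability, or the tradeoff between bits and rounds. It also remains to find the corresponding complexities in the non-Euclidean spaces studied in [1].
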